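# A Four-Thirds Law for Over-Smoothing in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $t$ rounds of aggregation halve every centered signal on a graph. A linear network with weights of norm at most one then over-smooths within about $t$ layers. On a fixed undirected graph, the Dirichlet energy argument of Cai and Wang gives the same time scale for ReLU networks. We find the worst-case time scale for general aggregation, including directed graphs and graphs that change between layers. For the standard ReLU or Leaky ReLU network it is $\Theta(t^{4/3})$. If each layer contains an MLP of depth $H$, it is
$$\Theta\big(\min\{t^{4/3}H^{1/3},\ t^2\}\big).$$
The upper bound does not depend on the size of the graph or the width of the network, and it holds for every non-decreasing 1-Lipschitz activation. The lower bound is an explicit network with a non-smooth fixed point, at weight norms where every linear network over-smooths.

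## 1. Introduction

Repeated aggregation tends to make the node embeddings of a graph neural network indistinguishable (Li et al., 2018). Oono and Suzuki (2020) proved this for ReLU networks with bounded weights. Cai and Wang (2020) gave a short proof, which also covers Leaky ReLU, by following the Dirichlet energy through the layers. In both results the rate is that of a linear network, so the non-linearity gives no protection against over-smoothing.

These proofs concern one fixed undirected graph, and the picture for other propagation matrices is less complete. Chen et al. (2025) find the exact rate for non-symmetric matrices when the activation is linear. Wu et al. (2023) treat attention, assuming that products of the entrywise absolute values of the weights stay bounded. Zhang et al. (2025) and Keriven (2025) allow non-linear activations, but use the contraction of a single aggregation step, which can be absent even when the graph mixes quickly. Keriven identifies the non-linear, non-symmetric case as a missing piece of the theory.

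We ask how long a non-linear network can resist over-smoothing, given that linear networks resist for $t$ layers. For layers with an MLP of depth $H$, the answer is
$$\tau=\tau(t,H):=\min\{t^{4/3}H^{1/3},\ t^2\}.$$
Let $s$ bound the product of the squared spectral norms of the weights in each layer. We prove three statements.

- The energy after $L$ layers is at most $2(se^{-1/(25\tau)})^L$ times the initial energy. This holds for ReLU, Leaky ReLU, Tanh and Sigmoid, with or without biases.
- The exponent is optimal for all large $t$ and all $H$. On a suitable regular directed graph, a bias-free ReLU or Leaky ReLU network with $s\le e^{C/\tau}$ never over-smooths. Linear networks on the same graph over-smooth whenever $s<4^{1/t}$.
- The same delay occurs on undirected regular graphs if different edges are dropped in different layers.

## 2. Notation

Let $\pi$ be a positive probability vector on $N$ nodes. A *propagation matrix* is a non-negative matrix $P$ with $P\mathbf 1=\mathbf 1$ and $\pi^TP=\pi^T$. Write $\lambda(P)$ for its operator norm on the mean-zero functions in $L^2(\pi)$.

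A sequence $P_1,P_2,\dots$ with a common $\pi$ *relaxes in $t$ steps* if every product $P_{l+t}\cdots P_{l+1}$ has $\lambda\le 1/2$. Mean aggregation on any strongly connected aperiodic directed graph relaxes in finitely many steps.

Embeddings are matrices $X$ with one row $x_i$ per node and any number of columns. The network is
$$X^{(l)}=\mathrm{MLP}_l(P_lX^{(l-1)}),\qquad \mathrm{MLP}_l=g_{lH}\circ\dots\circ g_{l1},\qquad g_{lh}(X)=\sigma(XW_{lh}+\mathbf 1b_{lh}^T).$$
The activation $\sigma$ acts entrywise and is non-decreasing and 1-Lipschitz. The case $H=1$ is the usual graph convolutional layer (Kipf and Welling, 2017). Put $s_l=\prod_h\|W_{lh}\|_2^2$ and $s=\sup_l s_l$.

Cai and Wang use the matrix $\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$, where $\tilde A$ and $\tilde D$ are the adjacency and degree matrices with self-loops. For their bias-free homogeneous networks, replacing $X$ by $\tilde D^{-1/2}X$ gives the model above with $P=\tilde D^{-1}\tilde A$. Their additional $\sigma$, applied directly to $PX$, counts as a step with $W=I$.

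## 3. Main Result

The plan is to show that a layer which loses little energy is close to a linear map, and then to add up the deviations along a random walk.

**Definition 3.1.** The energy of $X$ is the Dirichlet energy of the complete graph with weights $\pi_i\pi_j$:
$$E(X)=\frac12\sum_{i,j}\pi_i\pi_j|x_i-x_j|^2=\sum_i\pi_i|x_i-\bar x|^2,\qquad \bar x=\sum_i\pi_ix_i .$$

The energy along the edges, $\frac12\sum\pi_iP_{ij}|x_i-x_j|^2$, is at most $2E(X)$. For irreducible $P$ the two vanish together.

We first look at the two parts of a layer.

**Lemma 3.1.** If $i\sim\pi$ and $j\sim P(i,\cdot)$, then $E(X)-E(PX)=\mathbb E|x_j-(PX)_i|^2$.

*Proof.* We have $j\sim\pi$ and $(PX)_i=\mathbb E[x_j\mid i]$, so this is the law of total variance. ∎

**Lemma 3.2.** Let $Y=\mathrm{MLP}(X)$, where the weights $W_1,\dots,W_H$ have norm at most one, and let $M=W_H^T\cdots W_1^T$. Then
$$E(X-YM)\le H\,\big(E(X)-E(Y)\big).$$

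*Proof.* Let $H=1$, and put $x=x_i-x_j$ and $y=y_i-y_j$. Each coordinate of $y$ lies between $0$ and the corresponding coordinate of $xW$. Hence $\langle xW,y\rangle\ge|y|^2$, and
$$|x-yW^T|^2=|x|^2-2\langle xW,y\rangle+|yW^T|^2\le|x|^2-|y|^2 .$$
Summing over $i,j$ with weights $\pi_i\pi_j/2$ proves this case.

In general, let $X=X_0,\dots,X_H=Y$ be the intermediate values. Then
$$X-YM=\sum_h(X_{h-1}-X_hW_h^T)\,W_{h-1}^T\cdots W_1^T .$$
The seminorm $\sqrt E$ does not increase under right multiplication by a matrix of norm at most one. The triangle inequality, the case $H=1$ and Cauchy–Schwarz give the claim. ∎

*Remark.* The inequality $\langle xW,y\rangle\ge|y|^2$ is the firm non-expansiveness of $\sigma$; see Combettes and Pesquet (2020). The proof allows $\sigma$ to differ from step to step.

For the next two lemmas, assume that all weights have norm at most one and that $E(X^{(0)})=1$. Put
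$$\delta_l=E(X^{(l-1)})-E(X^{(l)})\ge0 .$$
Run a random walk from the last layer to the first: $i_t\sim\pi$ and $i_{l-1}\sim P_l(i_l,\cdot)$. Let $u_l$ be row $i_l$ of $X^{(l)}$ minus its expectation, and define
$$m_l=\mathbb E[u_{l-1}\mid i_l],\qquad \xi_l=u_{l-1}-m_l,\qquad c_l=\mathbb E[u_l\mid i_0].$$
Thus $m_l$ is the centered row $i_l$ of $P_lX^{(l-1)}$. For a random vector write $\|u\|^2=\mathbb E|u|^2$. Then $\|c_l\|\le1$, and $\|\xi_l\|^2\le\delta_l$ by Lemma 3.1.

**Lemma 3.3.** If $\lambda(P_t\cdots P_1)\le1/2$, then
$$\frac38E(X^{(t)})\le\sum_{l=1}^t\mathbb E\langle c_{l-1},\xi_l\rangle .$$

*Proof.* Let $S_l=\|u_l-c_l\|^2$ be the expected variance of $u_l$ given $i_0$. Then $S_0=0$.

A variance is half the mean squared distance between two independent copies, so a 1-Lipschitz map cannot increase it. Since $u_l$ is a 1-Lipschitz function of $m_l$,
$$S_l\le\|m_l-\mathbb E[m_l\mid i_0]\|^2\le\|m_l-c_{l-1}\|^2=S_{l-1}-\|\xi_l\|^2+2\,\mathbb E\langle c_{l-1},\xi_l\rangle .$$
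The last equality uses $\mathbb E\langle u_{l-1},\xi_l\rangle=\|\xi_l\|^2$. It follows that $S_t\le2\sum_l\mathbb E\langle c_{l-1},\xi_l\rangle$.

The vector $c_t$ is a centered function of $i_0$, and the law of $i_0$ given $i_t$ is a row of $P_t\cdots P_1$. Therefore
$$\|c_t\|^2=\mathbb E\big\langle\mathbb E[c_t\mid i_t],u_t\big\rangle\le\tfrac12\|c_t\|\,\|u_t\| .$$
So $S_t=\|u_t\|^2-\|c_t\|^2\ge\frac34E(X^{(t)})$. ∎

**Lemma 3.4.** Let $0\le p<q\le t$ and $\Delta=\sum_{p<l\le q}\delta_l$. Then
$$\sum_{p<l\le q}\mathbb E\langle c_{l-1},\xi_l\rangle\le\sqrt\Delta+\Delta\sqrt{(q-p)H}.$$

*Proof.* Let $M_l$ be the matrix of Lemma 3.2 for layer $l$. We have
$$u_{l-1}-u_lM_l=\xi_l+(m_l-u_lM_l).$$
The last term is a function of $i_l$, so it is orthogonal to $\xi_l$. Lemmas 3.1 and 3.2 give $\|u_{l-1}-u_lM_l\|^2\le H\delta_l$. Taking the conditional expectation given $i_0$,
$$d_l:=c_{l-1}-c_lM_l\quad\text{satisfies}\quad\|d_l\|^2\le H\delta_l .$$

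Iteration gives $c_{l-1}=c_qM_q\cdots M_l+\sum_{j=l}^qd_jM_{j-1}\cdots M_l$, where an empty product is the identity. The sum to be bounded therefore equals
$$\mathbb E\Big\langle c_q,\sum_{p<l\le q}\xi_l(M_q\cdots M_l)^T\Big\rangle+\sum_{p<j\le q}\mathbb E\Big\langle d_j,\sum_{p<l\le j}\xi_l(M_{j-1}\cdots M_l)^T\Big\rangle .$$

Each $\xi_l$ is a function of $(i_l,i_{l-1})$ and has mean zero given $i_t,\dots,i_l$. These vectors are thus orthogonal, and they remain so after multiplication by deterministic matrices. Every inner sum has norm at most $\sqrt\Delta$. Finally, $\|c_q\|\le1$ and $\sum_j\|d_j\|\le\sqrt{(q-p)H\Delta}$. ∎

Choosing the best length $q-p$ yields the upper bound.

**Theorem 3.5.** Let $\kappa=\tau/t=\min\{(tH)^{1/3},t\}$. If $\lambda(P_t\cdots P_1)\le1/2$, then for all weights, biases and inputs,
$$E(X^{(t)})\le\Big(1-\frac1{25\kappa}\Big)\,s_1\cdots s_t\,E(X^{(0)}).$$

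The calculation is in Appendix A. Applying the theorem to consecutive groups of $t$ layers, and using $E(X^{(l)})\le s_lE(X^{(l-1)})$ for the remaining layers, gives the following.

**Corollary 3.5.1.** If the propagation matrices relax in $t$ steps, then
$$E(X^{(L)})\le2\big(se^{-1/(25\tau)}\big)^LE(X^{(0)}).$$
The network over-smooths exponentially fast whenever $s<e^{1/(25\tau)}$.

Only the constant $25$ can be improved.

**Theorem 3.6.** Let $\sigma(x)=\max(x,\alpha x)$ with $0\le\alpha<1$. There are constants $C$ and $t_0$, depending only on $\alpha$, such that for all $t\ge t_0$ and $H\ge1$ the following exist:

- a regular directed graph whose mean aggregation matrix $P$ has $\lambda(P^t)\le1/2$;
- a bias-free MLP of depth $H$ with $s\le e^{C/\tau}$;
- an embedding $X$ with $E(X)>0$ and $\mathrm{MLP}(PX)=X$.

Section 5 builds the parts of this example, and Appendix A assembles them.

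## 4. Key Differences

Cai and Wang (2020) bound the effect of each operation and multiply the bounds. This gives a factor $\lambda(P)^2s_l$ per layer. For a fixed undirected graph nothing is lost, because $\lambda(P^t)=\lambda(P)^t$. For other matrices one can have $\lambda(P)=1$ and $\lambda(P^t)\le1/2$. A linear analysis collects the $t$ copies of $P$ into $P^t$, but activations between the copies prevent this. Theorem 3.6 shows that the conclusion of the linear analysis fails too.

Our proof keeps their observation that a 1-Lipschitz map decreases a Dirichlet energy term by term, and adds two things.

First, the energy changes with the layer. The quantity $S_l$ is the Dirichlet energy of the graph that joins two nodes with the probability that they are conditionally independent copies of $i_l$ given $i_0$. Forked walks of this kind also appear in Markov convexity (Lee et al., 2009).

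Second, Lemma 3.2 keeps a remainder term: the input of an MLP can be recovered linearly from its output, up to an error controlled by the lost energy. Without this term, Lemma 3.3 gives only the time scale $t^2$.

The construction shows where $4/3$ comes from. It achieves a constant amount of mixing in $O(n)$ rounds, each of which loses a fraction $O(n^{-2})$ of the energy to aggregation. Each round also needs absolute values, and computing them at the same cost takes about $n^2$ ReLU steps. For $H=1$ we get $t\approx n^3$ and a loss of about $1/n$ per $t$ layers, so $\tau\approx n^4$. The use of many small moves, with displacement linear in their size and cost quadratic, is familiar from the quantum Zeno effect (Misra and Sudarshan, 1977).

## 5. Examples

It is convenient at first to let the node set change from one operation to the next. A *signal* on a finite set $A$ is a matrix with rows indexed by $A$. All sets carry the uniform measure. A *program* is a sequence of operations of three kinds.

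- A **link** replaces $X$ by $QX$, where $Q$ averages over neighbors in a biregular bipartite graph between a new set and $A$. One example is averaging over the fibers of a surjection whose fibers have equal size. Links preserve constants and means and do not increase $L^2$ norms.
- A **linear step** replaces $X$ by $XW$ with $\|W\|_2\le1$. It can produce any $Y$ with $YY^T\preceq XX^T$, by taking $W=X^+Y$.
- A **fold** replaces some of the columns by their absolute values.

The *linear part* of a program is the product of its links. All three operations commute with multiplication by positive scalars.

Two non-negative columns $x,y$ with disjoint supports can be *merged* into the single column $x+y$. A linear step and a fold produce $(x+y,|x-y|)/\sqrt2$. These two columns are equal, so another linear step gives $x+y$. Disjoint pairs of columns can be merged in parallel.

The next lemma is the core of the construction. At almost no cost, it separates nodes that no linear network can tell apart.

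**Lemma 5.1.** For every $n\ge10$ there is an integer $1\le k\le2n$ with the following property. For every finite set $V$, some program with $O(n)$ operations turns the identity matrix on $V\times\{0,1\}^{2k}$ into $\sqrt{1-5/n}$ times the identity matrix on $V\times\{0,1\}$. Its linear part sends a function $\varphi(v,z)$ to $(v,a)\mapsto\mathbb E_z\varphi(v,z)$.

*Proof.* Consider signals on pairs $(h,a)$ with $a\in\{0,1\}$. Such a signal has *type* $(\nu,R)$, where $R\ge0$, if:

- rows with different $h$ are orthogonal;
- all rows have squared norm $\nu$;
- the two rows with the same $h$ have inner product $\nu-R^2\ge0$.

Begin with the link that joins $(h,a)$ to $h\in V\times\{0,1\}^{2k}$. It produces type $(1,0)$.

Let $\eta=1/n$. As long as $\nu\ge(R+\eta)^2+\eta^2$, perform the following round, which uses up two bits. Write the current nodes as $(h,z,a)$ with $z=(z_0,z_1)\in\{0,1\}^2$. Put $r=R+\eta$ and $\beta=\sqrt{\nu-r^2-\eta^2}$. Differently indexed symbols $e$ denote different coordinate vectors.

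1. Use a linear step to reach the signal with rows
$$\beta e_{h,z}+r\,e^{a}_{h,z}+\eta\,e^{1-a}_{h,z}.$$
It has the same Gram matrix, because $\beta^2+2r\eta=\nu-R^2$.

2. Merge the columns $e_{h,z}$ over $z$, and for $j=0,1$ merge the columns $e^j_{h,z}$ over $z_{1-j}$. The rows become
$$\beta e_h+r\,e^a_{h,z_a}+\eta\,e^{1-a}_{h,z_{1-a}}.$$

3. Average over the fibers of $(h,z,a)\mapsto(h,z_a,a)$. The rows become
$$\beta e_h+r\,e^a_{h,z_a}+\tfrac\eta2\big(e^{1-a}_{h,0}+e^{1-a}_{h,1}\big).$$

4. Replace each pair of columns $(x,y)$ belonging to $(e^j_{h,0},e^j_{h,1})$ by $(x+y,|x-y|)/\sqrt2$. In a row with this $h$, the pair now reads $(r,r)/\sqrt2$ if $j=a$, and $(\eta,0)/\sqrt2$ otherwise.

5. The rows no longer depend on $z_a$. Average this bit out.

The new rows have squared norm $\beta^2+r^2+\eta^2/2$, and the two rows with the same $h$ have inner product $\beta^2+r\eta$. The new type therefore satisfies
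$$\nu'=\nu-\eta^2/2,\qquad R'^2=r^2-r\eta+\eta^2/2\ge(R+\eta/2)^2 .$$
Together, the two links of the round average over $z$. This gives the stated linear part.

The sequence of types depends only on $n$. Since $R^2\le\nu\le1$, the number $k$ of rounds is at most $2n$. When the rounds stop, $\nu\ge1-\eta$ and
$$R^2>\nu-2R\eta-2\eta^2\ge1-5\eta .$$
The Gram matrix dominates $R^2I$, so a last linear step finishes the proof. ∎

We will let the new bits choose an edge of an expander. We use the Margulis–Gabber–Galil theorem (Hoory et al., 2006, Theorem 8.2): for every $d$ there are eight permutations of $\mathbb Z_d^2$, closed under inversion, whose average has norm at most $5\sqrt2/8$ on mean-zero functions.

**Lemma 5.2.** For every $n\ge10$ there is a program that starts and ends on the same set and sends $I$ to $\rho I$, with $2^{-16}\le\rho\le1/2$. It consists of $n+1$ stages of $O(n)$ operations each. The linear part of each of the first $n$ stages has norm at most $5\sqrt2/8$ on mean-zero functions.

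*Proof.* Take $k$ from Lemma 5.1, put $m=6kn+2$, and start on $\{0,1\}^{m+6kn}=\{0,1\}^{2m-2}$.

In each of the first $n$ stages, write the current set as $V\times\{0,1\}^{6k}$. The elements of $V$ have an even number of bits, so we may identify $V$ with some $\mathbb Z_d^2$. Index the eight permutations as $\psi_a$ with $a\in\{0,1\}^3$.

Three applications of Lemma 5.1 give a multiple of the identity on $V\times\{0,1\}^3$. Merge each group of eight columns $(v,a)$ that share the value $\psi_a(v)$. Then average over the fibers of $(v,a)\mapsto\psi_a(v)$, on which the signal is now constant. The stage sends $I$ to $(1-5/n)^{3/2}I$ on $V$. Its linear part averages out $6k$ bits and then takes one expander step, which gives the norm bound.

After these stages the set is $\{0,1\}^m$. Write it as $A=\{0,1\}\times S$. The last stage returns to the initial set, which we identify with $S\times S$.

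Link $(y,y')$ to $(0,y)$ and $(1,y')$. This turns $I$ into the signal with rows $(e_{0,y}+e_{1,y'})/2$. A linear isometry gives one column for each sign vector $g\in\{\pm1\}^A$, with entries $2^{-|A|/2}(g_{0,y}+g_{1,y'})/2$. After a fold the entries are
$$2^{-|A|/2}\,(1+g_{0,y}\,g_{1,y'})/2 .$$
The Gram matrix is now $(\mathbf 1\mathbf 1^T+I)/4$, so a linear step gives $I/2$. Altogether $\rho=\frac12(1-5/n)^{3n/2}\ge2^{-16}$. ∎

It remains to carry out folds with $\sigma(x)=\max(x,\alpha x)$. Call $X\mapsto\sigma(XW+\mathbf 1b^T)$ with $\|W\|_2\le1$ a *$\sigma$-step*.

We identify signals that differ by a constant row. Links respect this identification, and a $\sigma$-step can absorb the difference in its bias. With a large bias, a $\sigma$-step leaves any chosen columns of $XW$ unchanged in this sense. In particular, a linear step is a $\sigma$-step.

That norm-constrained ReLU networks approximate folds is known: see Goujon (2026), Murari et al. (2026), and the study of depth in arXiv:2612.49038. We include a proof of the quantitative form needed here.

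**Lemma 5.3.** Let $0<\theta\le\pi/4$. Up to an overall factor in $[e^{-C\theta},1]$, a fold can be carried out by at most $C/\theta$ $\sigma$-steps, where $C$ depends only on $\alpha$.

*Proof.* View the entries $x$ of a column as points $(x,0)$ in the plane. They lie on two rays at angle $\phi=\pi$.

In one step, apply an orthogonal map that puts one ray at angle $-\theta$ and the other at angle $\phi-\theta\in[0,\pi]$. Apply $\sigma$ to the second coordinate only. The second ray is unchanged. The first moves to angle $-\theta'$, where $\tan\theta'=\alpha\tan\theta$, and is scaled by a factor in $[\cos\theta,1]$ that depends only on $\alpha$ and $\theta$. The derivative of $\tan$ is at most $2$ on $[0,\pi/4]$, so $\phi$ decreases by
$$\theta-\theta'\in[(1-\alpha)\theta/2,\ \theta].$$

While $\phi\ge2\theta$, perform two such steps, one for each ray. This ends after at most $2\pi/((1-\alpha)\theta)$ steps, with both rays scaled equally. Projection onto their bisector then gives a multiple of $|x|$, at the cost of another factor of at least $\cos\theta$. The bound on the total factor follows from $\cos\theta\ge e^{-\theta^2}$.

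Treat all folded columns in parallel, and multiply the other columns by the same total factor. ∎

These three lemmas give Theorem 3.6, as shown in Appendix A. The theorem also bears on edge dropping (Rong et al., 2020), which Cai and Wang examined experimentally. The symmetry of each individual layer does not restore the linear time scale.

**Corollary 5.4.** Let $\sigma$ be as in Theorem 3.6, let $t>t_0$, and let $H,L\ge1$. There are undirected regular graphs $G_1,\dots,G_L$ on a common node set whose matrices $\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ relax in $t$ steps, and a bias-free network with $s\le e^{4C/\tau}$, such that for some input
$$E(X^{(L)})=E(X^{(0)})>0 .$$

*Proof.* Take $P$, the MLP and $X$ from Theorem 3.6 for $t-1$, and note that $\tau(t-1,H)\ge\tau(t,H)/4$.

The new nodes are the walks $i_L\to\dots\to i_0$ in the directed graph. By regularity, a uniformly random walk of this length is a stationary Markov chain with matrix $P$. Let $G_l$ join two walks if they have the same $i_l$. It is a disjoint union of equal cliques, and its matrix is the conditional expectation given $i_l$.

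In a product of $t$ consecutive matrices, the first does not increase the norm, and the other $t-1$ act as $P^{t-1}$. Hence the sequence relaxes in $t$ steps. If the input at a walk is $x_{i_0}$, then its embedding after $l$ layers is $x_{i_l}$. The energy therefore stays equal to $E(X)$. ∎

## 6. Conclusion

When linear networks over-smooth in $t$ layers, standard ReLU networks over-smooth in $O(t^{4/3})$ layers, and some need that many. Deeper MLPs extend this by a factor $H^{1/3}$, until the time scale saturates at $t^2$.

These are worst-case statements. The graphs in Theorem 3.6 have $\exp(t^{O(1)})$ nodes and the networks are very wide, so we make no claim that the delay is visible on benchmarks. Three questions remain. 1) What is the sharp law when the width or the number of nodes is limited? 2) Is $4/3$ also attained by activations without a kink, such as Tanh? 3) What replaces Theorem 3.5 when the propagation matrices have no common stationary distribution, as with attention?

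## Appendix A. Missing Proofs

### Proof of Theorem 3.5

The claim is trivial if some weight matrix is zero or if $E(X^{(0)})=0$. Otherwise, divide the input by $\sqrt{E(X^{(0)})}$. Divide the output of each step by this number times the product of all weight norms so far. The result is a network whose weights have norm one and whose activations have the form $x\mapsto\sigma(ax)/a$ with $a>0$. These are again non-decreasing and 1-Lipschitz, so Lemmas 3.3 and 3.4 apply.

Let $\delta=\sum_l\delta_l=1-E(X^{(t)})$, and suppose that $\delta\le1/(25\kappa)$. Since $\kappa\ge1$, Lemma 3.3 gives
$$\Sigma:=\sum_l\mathbb E\langle c_{l-1},\xi_l\rangle\ge\frac38\cdot\frac{24}{25}=0.36 .$$

If $\kappa=t$, then $\Sigma\le\sum_l\sqrt{\delta_l}\le\sqrt{t\delta}\le0.2$, a contradiction.

Otherwise $\kappa^3=tH$ and $\kappa<t$. Split the layers into $\lceil\kappa\rceil\le2\kappa$ intervals of length at most $2t/\kappa$. Lemma 3.4 and Cauchy–Schwarz give
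$$\Sigma\le\sqrt{2\kappa\delta}+\delta\sqrt{2tH/\kappa}=\sqrt{2\kappa\delta}+\sqrt2\,\kappa\delta\le\frac{\sqrt2}5+\frac{\sqrt2}{25}<0.34 .$$
This is again a contradiction. ∎

### Proof of Theorem 3.6

All constants depend only on $\alpha$.

**From the program to layers.** Let $n=\lfloor c\kappa\rfloor$ for a small constant $c>0$. Since $\kappa\ge t^{1/3}$, we have $n\ge10$ for large $t$. Take the program of Lemma 5.2, and carry out its folds by Lemma 5.3 with $\theta=n^{-2}$. There are $O(n^2)$ folds, so the program now sends $I$ to $\rho_*I$, where $c'\le\rho_*\le1/2$ for a constant $c'>0$.

A *layer* is a link, possibly the identity, followed by exactly $H$ $\sigma$-steps, some of which may be trivial. Each operation needs $O(1+n^2/H)$ layers. For small $c$, each stage therefore needs at most
$$C_1(n+n^3/H)\le C_1(c+c^3)\,t\le B:=\lfloor t/8\rfloor$$
layers. Pad every stage to exactly $B$ layers. The total number of layers is
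$$T=(n+1)B\ge c\tau/16 .$$

We now have sets $A_0,\dots,A_T=A_0$, links $Q_j\in\mathbb R^{A_j\times A_{j-1}}$, and signals $U_j=F_j(Q_jU_{j-1})$, where $F_j$ consists of $H$ $\sigma$-steps. After adding a constant row to $U_0$ and compensating in the first bias, $U_T=\rho_*U_0$ holds exactly.

**The graph.** The nodes are the tuples $x\in A_1\times\dots\times A_T$. With indices taken modulo $T$, set
$$P(x,y)=\prod_{j=1}^TQ_j(x_j,y_{j-1}).$$
The links are biregular, so $P$ is mean aggregation on a directed graph whose in-degrees and out-degrees are all equal. Moreover,
$$P^t(x,y)=\prod_j(Q_jQ_{j-1}\cdots Q_{j-t+1})(x_j,y_{j-t}).$$

Since $t\ge8B$, each factor contains seven consecutive complete stages, and at least six of them contain an expander step. Its norm on mean-zero functions is thus at most $(5\sqrt2/8)^6<1/2$. Each factor also preserves constants and means. Up to a permutation of coordinates, $P^t$ is the tensor product of these factors. Hence $\lambda(P^t)\le1/2$.

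**The fixed point.** Let $\gamma=\rho_*^{-1/T}>1$, and give node $x$ the embedding
$$X(x)=\big(\gamma U_1(x_1),\ \gamma^2U_2(x_2),\ \dots,\ \gamma^TU_T(x_T)\big).$$
The last block equals $U_0(x_T)$, which is not constant, so $E(X)>0$.

Up to a cyclic shift, the blocks of $(PX)(x)$ are $\gamma^{j-1}(Q_jU_{j-1})(x_j)$ for $j=1,\dots,T$. Undo the shift and multiply by $\gamma$, absorbing both operations in the first weight matrix. Then apply $F_j$ to block $j$, with its biases multiplied by $\gamma^j$. By positive homogeneity of $\sigma$, the result is $X$. This is an MLP of depth $H$ whose first weight has norm at most $\gamma$ and whose other weights have norm at most one.

**Removing the biases.** Append to $X$ a constant column of value $\Lambda>0$, and replace each pair $(W_h,b_h)$ by the matrix
$$\begin{pmatrix}W_h&0\\ b_h^T/\Lambda&1\end{pmatrix}.$$
The enlarged embedding is a fixed point of the resulting bias-free layer, and its energy is unchanged. The new matrix has norm at most $\max\{\|W_h\|_2,1\}+|b_h|/\Lambda$. For large $\Lambda$ we obtain
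$$s\le\gamma^3=\exp\big(3\log(1/\rho_*)/T\big)\le e^{C/\tau}.\qquad∎$$

## References

- Cai, C. and Wang, Y. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- Chen, Z., Lin, Z., Chen, S., Polyanskiy, Y. and Rigollet, P. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.
- Combettes, P. L. and Pesquet, J.-C. Deep neural network structures solving variational inequalities. *Set-Valued and Variational Analysis*, 2020.
- *Depth bounds for 1-Lipschitz neural networks.* arXiv:2612.49038.
- Goujon, A. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Hoory, S., Linial, N. and Wigderson, A. Expander graphs and their applications. *Bulletin of the AMS*, 2006.
- Keriven, N. Backward oversmoothing: why is it hard to train deep graph neural networks? arXiv:2505.16736, 2025.
- Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
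- Lee, J. R., Naor, A. and Peres, Y. Trees and Markov convexity. *Geometric and Functional Analysis*, 2009.
- Li, Q., Han, Z. and Wu, X.-M. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.
- Misra, B. and Sudarshan, E. C. G. The Zeno's paradox in quantum theory. *Journal of Mathematical Physics*, 1977.
- Murari, D., Furuya, T. and Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.
- Rong, Y., Huang, W., Xu, T. and Huang, J. DropEdge: towards deep graph convolutional networks on node classification. ICLR, 2020.
- Wu, X., Ajorlou, A., Wu, Z. and Jadbabaie, A. Demystifying oversmoothing in attention-based graph neural networks. arXiv:2305.16102, 2023.
- Zhang, K., Deidda, P., Higham, D. and Tudisco, F. Are we measuring oversmoothing in graph neural networks correctly? arXiv:2502.04591, 2025.
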